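\documentclass[12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\biboptions{authoryear}
\newtheorem{Def}{Definition}
\newtheorem{Remark}[Def]{Remark}
\newtheorem{Lemma}[Def]{Lemma}
\newtheorem{Proposition}[Def]{Proposition}
\newcommand{\seeproof}{\noindent\textbf{Proof:} Given in the Appendix.\medskip}
\newcommand{\pf}[1]{\bigskip\noindent{\em #1}\par\noindent}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\Sen}{\mathbb{S}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\begin{frontmatter}
\title{The optimal length of confidence sets for dynamic poverty indexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
D'Amico, De Blasis and Regnault (2020) attach bands of length of order $N^{-1/2}$ to four dynamic poverty indexes and use them, with estimated parameters, to forecast. We find, up to constant factors, the shortest length compatible with uniform coverage in their continuous-time Markov model, when $N$ households are observed at dates $0,1,\dots,m$ with $m\ge2$. With three income classes it equals, at every date $t>0$,
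\[
\min\big\{1,\;N^{-1/2}\max(1,t/m)^{3/2}\big\}+e^{-\sqrt3\,\pi t}\,\mathrm{dist}\big(t,\{1,2,\dots\}\big).
\]
This holds for the Headcount ratio and the Sen index, and for the income-gap ratio and the Gini index if the income of the poor per head of population is bounded away from zero. With a fixed number $K$ of classes and integer $t$, the exponent $3/2$ becomes $K/2$. If $K\sim\kappa\log N$, $m\to\infty$ and $t\sim xm$ is an integer with $x>1$, forecasts of the Headcount ratio and the Sen index pass from uniformly consistent to impossible at $\kappa(\log x-1+1/x)=1$. No bound on transition rates or mixing times is assumed.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Inference on poverty at a single date is well understood. Large-sample methods for the index of \citet{sen} and its components are given by \citet{bishop} and \citet{davidson}, and empirical likelihood intervals by \citet{sreelakshmi}. A statement about a date without a survey requires a model of mobility, and Markov processes have served this purpose at least since \citet{mccall}.

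\citet{dr} let households move among income classes in continuous time and obtained consistent estimators of the resulting dynamic indexes. \citet{ddr} added inequality within classes and proposed bands of length of order $N^{-1/2}$ at every real date. These bands are derived for known parameters. They are then evaluated at estimates, and in one exercise three survey waves are used to forecast the next five. This raises the question of how short a valid band can be, whatever the method, once the parameters must be learned from the panel.

Two lines of research are close to this question. The first concerns learning from many trajectories. The classical theory \citep{anderson,kalbfleisch} fixes the chain and lets $N$ grow. \citet{han} remove mixing assumptions for one-step prediction from a stationary path. Bounds for multi-step evaluation, such as those of \citet{yin}, involve ratios between future and observed occupation probabilities, which must be controlled by assumption. The closest minimax result known to us is that of \citet{tu}. For regression on many trajectories of a diagonalisable, marginally unstable linear system, they show that the squared error grows linearly in the ratio of the forecast horizon to the observation window. The second line concerns aliasing, the fact that different generators can share a transition matrix \citep{speakman,cuthbert,singer,davies,bauer}. It supplies examples, uniqueness criteria and lists of the candidates for a given matrix. We are not aware of a result in either line that gives the optimal length in the present model.

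We determine this length. First, with $K$ classes and at least three waves, the squared length at integer dates grows as the $K$-th power of the ratio of horizon to window. A lower bound on the initial class shares eventually makes the growth linear, and we locate the crossover. Second, for the three classes of \citet{ddr} we cover all real dates, by a stable interpolation inequality whose remainder has the exact order of the aliasing error. Third, when $K$ is proportional to $\log N$ and the number of waves grows, we find the forecast horizon with its exact constant. The upper bounds rest on two theorems about phase-type distributions, due to \citet{ocinneide} and \citet{yao}. They replace the usual assumption on occupation ratios, because in continuous time a class that matters later must already be visited, with a quantifiable probability, during the survey.

Section 2 describes the model and states the results. Section 3 examines the design of the Italian panel, and Section 4 concludes. The Appendix contains the proofs.

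\section{The stochastic model and the optimal length of confidence sets}

We measure time in intervals between waves and income in units of the poverty line. There are $K\ge3$ income classes. Class $1$ is $[0,y_{ep}]$, class $2$ is $(y_{ep},1]$, and the others partition $(1,\infty)$. We assume the following.

\medskip
\noindent$\mathbf{B1}$: the $N$ households are independent and identically distributed;\\
$\mathbf{B2}$: the class of a household is a continuous-time Markov process with initial law $\mu$ (a row vector) and irreducible generator $\Lambda$;\\
$\mathbf{B3}$: given the class process, incomes at distinct dates are independent, and an income in class $i$ has distribution function $F_i$;\\
$\mathbf{B4}$: all incomes are observed at the dates $0,1,\dots,m$, where $m\ge2$.
\medskip

For $K=3$ this is the setting of \citet{ddr}, with the conditional independence in $\mathbf{B3}$ made explicit. We call $\theta=(\mu,\Lambda,F_1,\dots,F_K)$ an economy. Put $P=e^{\Lambda}$, $p(t)=\mu e^{t\Lambda}$ and
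\[
u_t(y)=\sum_{i=1}^2p_i(t)\big(1-F_i(y)\big),\qquad M(t)=\int_0^1u_t(y)\,dy,\qquad B(t)=\int_0^1u_t(y)^2\,dy .
\]
Thus $M(t)$ is the income of the poor per head of population. The Headcount ratio, income-gap ratio, Gini index of the poor and Sen index of the infinite population are
\begin{equation}\label{indexes}
\HH=p_1+p_2,\qquad \II=1-\frac M\HH,\qquad \GG=1-\frac{B}{\HH M},\qquad \Sen=\HH[\II+(1-\II)\GG]=\HH-\frac B\HH .
\end{equation}
An index is set to zero when a denominator vanishes, so all four lie in $[0,1]$.

Fix $\alpha\in(0,1/4)$ and $0<\beta\le4^{1-K}/(K-2)!$. The letters $c$ and $C$ denote positive constants depending only on $K$, $\alpha$ and $\beta$, and $a\asymp b$ means $cb\le a\le Cb$.

\begin{Def}
Let $0\le\rho\le1/(2K)$ and $\JJ\in\{\HH,\II,\GG,\Sen\}$. An economy is admissible if $\min_i\mu_i\ge\rho$ and, when $\JJ\in\{\II,\GG\}$, also $M(t)\ge\beta$. An interval computed from the panel is honest if it contains $\JJ(t)$ with probability at least $1-\alpha$ in every admissible economy. The optimal length $\ell_\JJ(t)$ is the infimum, over honest intervals, of the supremum of the expected length over admissible economies.
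\end{Def}

The original model corresponds to $\rho=0$. With the convention $x/0=\infty$, the rates below are expressed through
\[
x=\max\Big(1,\frac tm\Big),\qquad R(t)=\min\Big(x^K,\frac x\rho\Big),\qquad r(t)=\min\Big(1,\sqrt{R(t)/N}\Big).
\]

Two lemmas prepare the first result. Let $o_i(n)=\sum_{k=0}^{n-1}p_i(k)$, and let $v_i(n)$ be the probability that a household is in class $i$ at one or more of the dates $0,1,\dots,n$. Parts i) and ii) of the first lemma restate the theorems of \citet{yao} and \citet{ocinneide} for transition functions.

\begin{Lemma}\label{growth}
Under $\mathbf{B2}$, the following hold for every class $j$.

i) If $0<s\le t$, then $p_j(t)\le(t/s)^{K-1}p_j(s)$.

ii) Let $\lambda>0$ and let $T$ have density proportional to $e^{-\lambda s}p_j(s)$ on $(0,\infty)$. Let $\Gamma_K$ be a sum of $K$ independent standard exponential variables. Then $\E\varphi(T)\ge\E\varphi(\Gamma_K\,\E T/K)$ for every convex $\varphi\ge0$.

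iii) If $m\ge2$ and $\min_i\mu_i\ge\rho$, then $o_j(n+m)\le CR(n)\,o_j(m)$ for all integers $n\ge0$.
\end{Lemma}

Let $\hat\mu$ be the vector of observed initial shares and $\hat P$ the matrix of observed transition frequencies. Let $\hat F_i$ be the empirical distribution function of the incomes observed in class $i$ at dates $0,\dots,m-1$. For a class never observed at those dates, choose $\hat F_i$ and the row of $\hat P$ arbitrarily. We write $\|\cdot\|_2$ for the norm of $L^2[0,1]$.

\begin{Lemma}\label{estimation}
Assume $\mathbf{B1}$--$\mathbf{B4}$, let $L\ge1$, and put
\[
\mathcal E(n)=\sum_{i=1}^K\min\Big\{v_i(n),\ \frac{L\,o_i(n+m)}{N\,o_i(m)}\Big\}.
\]
With probability at least $1-6K^2/L$, simultaneously for all integers $n\ge0$,
\[
\|\hat\mu\hat P^n-p(n)\|_1+\sum_{i=1}^2p_i(n)\|\hat F_i-F_i\|_2\le15\sqrt{L/N+\mathcal E(n)} .
\]
\end{Lemma}

\begin{Proposition}\label{waves}
Assume $\mathbf{B1}$--$\mathbf{B4}$. For each of the four indexes, all $N\ge1$, $m\ge2$, $\rho\in[0,1/(2K)]$ and all integers $t\ge1$,
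\[
\ell_\JJ(t)\asymp r(t).
\]
The upper bound is attained by intervals centred at the indexes computed from $\hat\mu\hat P^t$, $\hat F_1$ and $\hat F_2$. The lower bound holds at every real $t>0$, even if the classes are observed continuously on $[0,m]$.
\end{Proposition}
\seeproof

Hence, as $N\to\infty$, length $O(N^{-1/2})$ is available at integer dates if and only if $t=O(m)$. For $\rho=0$ the optimal length tends to zero if and only if $t=o(mN^{1/K})$. In the three-class model, doubling this horizon takes eight times as many households, or a window twice as long.

\begin{Remark}\rm
Three waves suffice for every $K$, but two do not when $\rho=0$. Let $e_K$ be the point mass at class $K$ and $\bar\mu$ the uniform law. Start from $e_K$, and redraw the class at rate $s$ from the law $(1-w)e_K+w\bar\mu$. Then $p(t)=e_K+w(1-e^{-st})(\bar\mu-e_K)$. The choices $(w,e^{-s})=(1,1/2)$ and $(2/3,1/4)$ give the same law to the first two waves, while their Headcount ratios differ by at least $1/(6K)$ for all $t\ge2$.

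Continuous time is also needed. A discrete-time chain started in class $3$ may follow $3\to2\to1$ with certainty and then return to class $3$ with an arbitrary probability. Its first three waves say nothing about $\HH(3)$.
\end{Remark}

Between waves there is a second source of uncertainty, which does not decrease with $N$. Put
\[
\gamma=\sqrt3\,\pi,\qquad A(t)=e^{-\gamma t}\,\mathrm{dist}\big(t,\{1,2,\dots\}\big).
\]
The next inequality is deterministic. It requires neither bounded rates nor separated eigenvalues.

\begin{Lemma}\label{interp}
Let $p(t)=\mu e^{t\Lambda}$ and $\tilde p(t)=\tilde\mu e^{t\tilde\Lambda}$ be the laws of two irreducible three-state Markov processes. There is an absolute constant $C$ such that, for all $t\ge1$,
\[
\|p(t)-\tilde p(t)\|_1\le C\Big(\max_{k=0,1,\dots,\lfloor t\rfloor+6}\|p(k)-\tilde p(k)\|_1+A(t)\Big).
\]
\end{Lemma}

We can now give the answer for the model of \citet{ddr} at all dates.

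\begin{Proposition}\label{main}
Assume $\mathbf{B1}$--$\mathbf{B4}$ with $K=3$. For each of the four indexes, all $N\ge1$, $m\ge2$, $\rho\in[0,1/6]$ and all real $t>0$,
\[
\ell_\JJ(t)\asymp r(t)+A(t).
\]
Bands of this length can be chosen to cover, with probability at least $1-\alpha$, all four indexes at all dates simultaneously (for $\II$ and $\GG$, at all dates where $M(t)\ge\beta$).
\end{Proposition}
\seeproof

For example, with three waves and $\rho=0$, the order $N^{-1/2}$ is out of reach at every half-integer date. Minimising $r(t)+A(t)$ over these dates gives the order $(\log N)^{3/2}N^{-1/2}$.

The horizon $mN^{1/K}$ suggests that refining the classification becomes critical when $K$ is of order $\log N$. The constants in Proposition \ref{waves} depend on $K$, so this regime needs a separate argument. Let $\psi(x)=\log x-1+1/x$.

\begin{Proposition}\label{many}
Assume $\mathbf{B1}$--$\mathbf{B4}$, $\rho=0$ and $\JJ\in\{\HH,\Sen\}$. Let $N\to\infty$, $m\to\infty$, $K/\log N\to\kappa\in(0,\infty)$ and $t/m\to x\in(1,\infty)$, with $t$ an integer.

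i) If $\kappa\psi(x)<1$, then $\ell_\JJ(t)\to0$.

ii) If $\kappa\psi(x)>1$, then $\liminf\ell_\JJ(t)\ge1-2\alpha$.
\end{Proposition}
\seeproof

\begin{Remark}\rm
One may prefer to cover the index realised by the $N$ households at date $t$. By inequality (\ref{lip}) below, its expected distance from $\JJ(t)$ is at most $CN^{-1/2}$ in every admissible economy. An interval for either target therefore becomes an interval for the other after an enlargement of this order, at an arbitrarily small cost in coverage. In particular, our lower bounds carry over whenever they exceed a large multiple of $N^{-1/2}$.
\end{Remark}

\begin{Remark}\rm
We do not use the variances in parts ii)--iv) of Proposition 5 of \citet{ddr}. Their derivation replaces a random centring by its limit after multiplication by $\sqrt N$, which in general changes the limit law. For instance, if $t=0$, $\mu_1=0$, $0<\mu_2<1$ and $F_2$ is a point mass, the realised income-gap ratio is constant whenever some household is poor, while the stated variance is positive.
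\end{Remark}

\section{Application to the design of the Italian panel}

The panel of \citet{ddr} has $N=914$ households, surveyed every two years from 1998. Their $95\%$ band for the Headcount ratio has length $2\cdot1.96\sqrt{\HH(1-\HH)/914}$, which is always below $0.065$. Two explicit pairs of economies show that intervals this short cannot be honest at all dates when $\rho=0$.

\emph{Interpolation.} Start all households in class $2$, and let them move around the cycle $1\to2\to3\to1$, or around the reversed cycle, at rate $2\pi/\sqrt3$. By formula (\ref{cycle}) below, the two panels have the same law for any number of waves. In 1999, that is at $t=1/2$, the Headcount ratios differ by
\[
\frac2{\sqrt3}\,e^{-\sqrt3\pi/2}\approx0.076 .
\]
An interval of length at most $0.065$ cannot contain both values. Its coverage is therefore at most $50\%$ in one of the two economies.

\emph{Forecasting.} Take three waves and start all households in class $3$. Let the moves $3\to2$ and $2\to1$ have rate $0.05$, and let $1\to3$ have rate either $0.05$ or a very small $\varepsilon>0$. The two panels can be coupled so that they agree unless some household of the first economy jumps three times by date $2$. This event has probability at most $914\cdot(0.1)^3/6<0.153$. At $t=30$ the Headcount ratios are
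\[
\tfrac23\big(1-e^{-9/4}\cos(3\sqrt3/4)\big)\approx0.648\qquad\text{and, as }\varepsilon\to0,\qquad1-e^{-3/2}\approx0.777 .
\]
The two coverage probabilities of an interval of length at most $0.065$ sum to at most $1.153$, so one of them is below $58\%$.

These examples concern what the design can guarantee. They do not suggest that the Italian economy resembles either pair. For a particular economy, Lemma \ref{estimation} bounds the error through its own occupation ratios, which may be much smaller than $R(t)$.

\section{Conclusion}

With at least three waves, the optimal length of confidence sets in the three-class model is the sum of two terms. One is a sampling error that grows as the power $3/2$ of the ratio of horizon to window, and more slowly at long horizons if all initial shares are bounded below. The other is an aliasing error that vanishes at integer dates and decays at the exact rate $\sqrt3\,\pi$. Each additional class raises the power by $1/2$ at integer dates.

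The constants in Propositions \ref{waves} and \ref{main} are not optimised, so the bands establish the attainable order and would need calibration for practical use. The optimal length between waves for $K\ge4$, and the critical case of Proposition \ref{many}, remain open.

\begin{thebibliography}{99}
\bibitem[Anderson and Goodman(1957)]{anderson} Anderson, T.W., Goodman, L.A., 1957. Statistical inference about Markov chains. Annals of Mathematical Statistics 28, 89--110.
\bibitem[Bauer et al.(2024)]{bauer} Bauer, M.T., Seifert, U., van der Meer, J., 2024. Stroboscopic measurements in Markov networks: exact generator reconstruction vs.\ thermodynamic inference. arXiv:2412.15642.
\bibitem[Billingsley(1961)]{billingsley} Billingsley, P., 1961. Statistical methods in Markov chains. Annals of Mathematical Statistics 32, 12--40.
\bibitem[Bishop et al.(1997)]{bishop} Bishop, J.A., Formby, J.P., Zheng, B., 1997. Statistical inference and the Sen index of poverty. International Economic Review 38, 381--387.
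\bibitem[Cuthbert(1972)]{cuthbert} Cuthbert, J.R., 1972. On uniqueness of the logarithm for Markov semi-groups. Journal of the London Mathematical Society (2) 4, 623--630.
\bibitem[D'Amico et al.(2020)]{ddr} D'Amico, G., De Blasis, R., Regnault, P., 2020. Confidence sets for dynamic poverty indexes. arXiv:2006.06595.
\bibitem[D'Amico and Regnault(2018)]{dr} D'Amico, G., Regnault, P., 2018. Dynamic measurement of poverty: modeling and estimation. Sankhya B 80, 305--340.
\bibitem[Davidson(2009)]{davidson} Davidson, R., 2009. Reliable inference for the Gini index. Journal of Econometrics 150, 30--40.
\bibitem[Davies(2010)]{davies} Davies, E.B., 2010. Embeddable Markov matrices. Electronic Journal of Probability 15, 1474--1486.
\bibitem[Han et al.(2021)]{han} Han, Y., Jana, S., Wu, Y., 2021. Optimal prediction of Markov chains with and without spectral gap. arXiv:2106.13947.
\bibitem[Kabanov et al.(1986)]{kabanov} Kabanov, Yu.M., Liptser, R.Sh., Shiryaev, A.N., 1986. On the variation distance for probability measures defined on a filtered space. Probability Theory and Related Fields 71, 19--35.
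\bibitem[Kalbfleisch and Lawless(1985)]{kalbfleisch} Kalbfleisch, J.D., Lawless, J.F., 1985. The analysis of panel data under a Markov assumption. Journal of the American Statistical Association 80, 863--871.
\bibitem[Low(1997)]{low} Low, M.G., 1997. On nonparametric confidence intervals. Annals of Statistics 25, 2547--2554.
\bibitem[McCall(1971)]{mccall} McCall, J.J., 1971. A Markovian model of income dynamics. Journal of the American Statistical Association 66, 439--447.
\bibitem[O'Cinneide(1991)]{ocinneide} O'Cinneide, C.A., 1991. Phase-type distributions and majorization. Annals of Applied Probability 1, 219--227.
\bibitem[Runnenburg(1962)]{runnenburg} Runnenburg, J.Th., 1962. On Elfving's problem of imbedding a time-discrete Markov chain in a time-continuous one for finitely many states. Indagationes Mathematicae 24, 536--541.
\bibitem[Sen(1976)]{sen} Sen, A., 1976. Poverty: an ordinal approach to measurement. Econometrica 44, 219--231.
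\bibitem[Singer and Spilerman(1976)]{singer} Singer, B., Spilerman, S., 1976. The representation of social processes by Markov models. American Journal of Sociology 82, 1--54.
\bibitem[Speakman(1967)]{speakman} Speakman, J.M.O., 1967. Two Markov chains with a common skeleton. Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete 7, 224.
\bibitem[Sreelakshmi et al.(2026)]{sreelakshmi} Sreelakshmi, N., Suresh, S., Kattumannil, S.K., 2026. Empirical likelihood inference for Sen and Sen--Shorrocks--Thon indices. arXiv:2603.17327.
\bibitem[Tu et al.(2022)]{tu} Tu, S., Frostig, R., Soltanolkotabi, M., 2022. Learning from many trajectories. arXiv:2203.17193.
\bibitem[Yao(2002)]{yao} Yao, R., 2002. A proof of the steepest increase conjecture of a phase-type density. Stochastic Models 18, 1--6.
\bibitem[Yin and Wang(2020)]{yin} Yin, M., Wang, Y.-X., 2020. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. Proceedings of AISTATS 2020.
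\end{thebibliography}

\appendix
\section{Mathematical Proofs}

\pf{Three elementary tools}
\emph{Continuity of the indexes.} The indexes (\ref{indexes}) depend only on the pair $(\HH,u)$, where $0\le u\le\HH\le1$. For two such pairs put $d=|\HH-\HH'|+\int_0^1|u-u'|$. Then
\begin{equation}\label{lip}
|\HH-\HH'|\le d,\qquad|\Sen-\Sen'|\le2d,\qquad|\II-\II'|+|\GG-\GG'|\le Cd\quad\text{if }M\ge\beta .
\end{equation}
The second bound holds because the partial derivatives of $u^2/\HH$ are at most $2$ and $1$ in absolute value. For the third, if $d\le\beta/2$ then $\HH,\HH',M,M'\ge\beta/2$, and otherwise it suffices that the indexes lie in $[0,1]$. If the pairs come from $(p,F_1,F_2)$ and $(p',F_1',F_2')$, then
\begin{equation}\label{dist}
d\le2\|p-p'\|_1+\sum_{i=1}^2p_i\|F_i-F_i'\|_2 .
\end{equation}

\emph{Two-point bound} \citep[cf.][]{low}. Suppose that the panels of two admissible economies are at total variation distance $\mathrm{TV}$. In the first economy, an honest interval contains both values $\JJ_0(t)$ and $\JJ_1(t)$ with probability at least $1-2\alpha-\mathrm{TV}$. Hence
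\begin{equation}\label{two}
\ell_\JJ(t)\ge(1-2\alpha-\mathrm{TV})\,|\JJ_0(t)-\JJ_1(t)| .
\end{equation}
By Pinsker's inequality, the first factor is at least $1/4$ when the Kullback--Leibler divergence is at most $1/8$.

\emph{Incomes used in the lower bounds.} We always take the $F_i$ to be fixed point masses, at $0$ for class $1$ and at $1$ for class $2$. Then
\begin{equation}\label{simple}
M=p_2,\qquad\II=\GG=1-p_2/\HH,\qquad\Sen=\HH-p_2^2/\HH .
\end{equation}
As a function of $(\HH,p_2)$, each of the four indexes is non-increasing in $p_2$ and has derivative at least $p_2$ in $\HH$.

\pf{Proof of Lemma \ref{growth}}
A density is phase-type of order $K$ if it is the density of the absorption time $T$ of a Markov process started among its $K$ transient states. We use two published facts about such a density $f$. The function $f(s)/s^{K-1}$ is non-increasing on $(0,\infty)$, as conjectured by O'Cinneide and proved by \citet{yao}. Moreover, $\E\varphi(T)\ge\E\varphi(\Gamma_K\E T/K)$ for convex $\varphi$ \citep{ocinneide}.

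Let $h$ be the $j$-th column of $\lambda(\lambda\Id-\Lambda)^{-1}$, which is positive by irreducibility, and let $D=\mathrm{diag}(h)$. The matrix $D^{-1}(\Lambda-\lambda\Id)D$ has non-negative off-diagonal entries. Its row sums vanish, except for the $j$-th, which is $-\lambda/h_j$. With initial law $\mu D/(\mu h)$, the corresponding absorption time has density $\lambda e^{-\lambda s}p_j(s)/(\mu h)$. This proves ii), and i) follows on letting $\lambda\to0$.

For iii), since $m\ge2$, the interval $[m/3,m-1]$ contains at least $m/3$ integers. Applying i) at each of them gives, for $k\ge m$,
\[
p_j(k)\le3^Kk^{K-1}m^{-K}o_j(m).
\]
Let $x=\max(1,n/m)$. Since $n+m\le2xm$, summation yields $o_j(n+m)\le(1+6^Kx^K)\,o_j(m)$. If $\rho>0$, then $p(k)\le\mu/\rho$ coordinatewise for every $k$. Each block of $m$ consecutive dates then contributes at most $o_j(m)/\rho$, so $o_j(n+m)\le3x\,o_j(m)/\rho$. \hfill$\square$

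\pf{Proof of Lemma \ref{estimation}}
\emph{Step 1: an event that does not depend on $n$.} Write $o_i=o_i(m)>0$ and
\[
g_i=\sum_{k=0}^{m-1}(P^k)_{ii}.
\]
Call class $i$ frequent if $No_i\ge Lg_i$. Let $V_i$ be the number of observations in class $i$ at dates $0,\dots,m-1$. Then $\E V_i=No_i$, and the Markov property gives $\mathrm{Var}\,V_i\le2No_ig_i$. For a frequent class, Chebyshev's inequality gives $\Prob(V_i<No_i/2)\le8/L$.

As in \citet{billingsley}, generate the panel from one i.i.d.\ sequence for each class: every visit to $i$ before date $m$ uses the next unused pair (income, next class) of the $i$-th sequence. Then $\hat F_i$ and the $i$-th row of $\hat P$ are empirical laws of the first $V_i$ terms. The means $\bar\zeta_k$ of centred i.i.d.\ elements of a Hilbert space form a reverse martingale, so Doob's inequality gives
\[
\Prob\Big(\sup_{k\ge No_i/2}\|\bar\zeta_k\|^2>\frac L{No_i}\Big)\le\frac{2\,\E\|\zeta_1\|^2}L .
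\]
All entries of $P$ are positive. We apply the last bound to
\[
\chi_i^2=\sum_j(\hat P_{ij}-P_{ij})^2/P_{ij},
\]
for which $\E\|\zeta_1\|^2=K-1$, and to $\|\hat F_i-F_i\|_2^2$ for $i\le2$, for which $\E\|\zeta_1\|^2\le1/4$. Also $\E\|\hat\mu-\mu\|_1^2\le K/N$. Outside an event of probability at most $(8K+2K^2+1+K)/L\le6K^2/L$, we therefore have, for all frequent $i$,
\begin{equation}\label{good}
\|\hat\mu-\mu\|_1^2\le\frac LN,\qquad\chi_i^2\le\frac L{No_i},\qquad\|\hat F_i-F_i\|_2^2\le\frac L{No_i}\quad(\text{the last for }i\le2).
\end{equation}

\emph{Step 2: propagation.} Fix data satisfying (\ref{good}) and an integer $n$. We may assume $\mathcal E=\mathcal E(n)\le1$, since the quantity to be bounded is at most $3$. Let
\[
\mathcal R=\{i:\ v_i(n)\le L\,o_i(n+m)/(No_i)\}.
\]
Counting the visits in the $m$ dates that start with the first one gives $v_i(n)g_i\le o_i(n+m)$. Hence every class outside $\mathcal R$ is frequent.

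We stop a likelihood ratio, in the spirit of \citet{kabanov}. Let $(X_k)$ be a new chain with parameters $(\mu,P)$, and let $\tau$ be its first time in $\mathcal R$. With $W=\sum_{i\notin\mathcal R}o_i(n)\chi_i^2$ we have $\Prob(\tau\le n)+W\le\mathcal E$. Put
\[
Z_k=\prod_{l<k}\frac{\hat P_{X_lX_{l+1}}}{P_{X_lX_{l+1}}},\qquad\sigma=\min\big\{n,\ \tau,\ \inf\{k:Z_k\ge2\}\big\}.
\]
The process $Z$ is a martingale, and
\[
\E(Z_\sigma-1)^2=\sum_{k<n}\E\big[\mathbf 1_{\{k<\sigma\}}Z_k^2\chi^2_{X_k}\big]\le4W .
\]
Thus $\Prob(\sigma<n)\le\Prob(\tau\le n)+4W\le4\mathcal E$. For any set $U$ of classes,
\[
(\mu\hat P^n)(U)\ge\E\big[Z_\sigma\mathbf 1_{\{X_n\in U,\,\sigma=n\}}\big]\ge(\mu P^n)(U)-4\mathcal E-2\sqrt{\mathcal E}.
\]
It follows that $\|\hat\mu\hat P^n-p(n)\|_1\le\sqrt{L/N}+12\sqrt{\mathcal E}$.

Finally, $p_i(n)\|\hat F_i-F_i\|_2\le\sqrt{\mathcal E}$ for $i=1,2$. If $i\in\mathcal R$, this follows from $p_i(n)\le v_i(n)\le\mathcal E$. Otherwise it follows from (\ref{good}) and $p_i(n)^2\le o_i(n+m)$. \hfill$\square$

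\pf{Proof of Proposition \ref{waves}}
\emph{Upper bound.} Take $L=6K^2/\alpha$ in Lemma \ref{estimation}. Lemma \ref{growth} iii) gives $L/N+\mathcal E(t)\le CR(t)/N$. By (\ref{lip}) and (\ref{dist}), the intervals of radius $Cr(t)$ around the estimated indexes are honest.

\emph{Lower bound for $0<t\le m$.} Here $r(t)=N^{-1/2}$. Let the class be redrawn from the uniform law $\bar\mu$ at rate $1/t$. Compare the initial laws $\bar\mu$ and $\bar\mu+\delta(e_1-e_K)$, where $\delta=cN^{-1/2}\le1/(2K)$. The divergence between the panels is at most $2KN\delta^2$, which is at most $1/8$ for small $c$. In both economies $p_2(t)=1/K\ge\beta$, and the Headcount ratios differ by $\delta/e$. Now apply (\ref{simple}) and (\ref{two}).

\emph{Lower bound for $t>m$.} Take $\mu=(\rho,\dots,\rho,1-(K-1)\rho)$, so that $\mu_K\ge1/2$. For $q\in[1/4,1/2]$, let $\Lambda_q$ have rate $1/(4t)$ from $j$ to $j-1$ for $j\ge2$, rate $q/t$ from $1$ to $K$, and no other transitions. A household starting in class $K$ uses the rate $q/t$ only at its $K$-th jump.

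Write $U(s)=e^{st\Lambda_q}$ and $\nu(s)=\mu U(s)$ for $0\le s\le1$, so that $p(t)=\nu(1)$. The paths that descend directly from $K$ give
\begin{equation}\label{descent}
\nu_j(s)\ge\tfrac12e^{-1/2}\frac{(s/4)^{K-j}}{(K-j)!}.
\end{equation}
In particular $M(t)=\nu_2(1)\ge\beta$, so these economies are admissible. Differentiating the matrix exponential,
\[
\partial_qp_j(t)=\int_0^1\nu_1(1-s)\big[U_{Kj}(s)-U_{1j}(s)\big]\,ds .
\]
We have $U_{11}(s)\ge e^{-1/2}>1/2$ and $U_{K1}(s)+U_{K2}(s)\le1/4$. With (\ref{descent}), this gives $\partial_q\HH(t)\le-\frac14\int_0^1\nu_1\le-c$. Next, $U_{K2}(s)\ge U_{K2}(s-w)e^{-w/4}$, so
\[
U_{12}(s)=\int_0^sqe^{-qw}U_{K2}(s-w)\,dw\le qs\,U_{K2}(s)\le U_{K2}(s).
\]
Hence $\partial_qp_2(t)\ge0$. By (\ref{simple}), $\partial_q\JJ(t)\le-c$ for all four indexes.

Compare $q=1/4+\delta$ with $q=1/4$. For $s\le m$, a household in class $1$ has either started outside class $K$ or made $K-1$ downward jumps, so $p_1(s)\le K\rho+x^{1-K}$. By the likelihood formula for Markov jump processes, the divergence between the two continuously observed panels is
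\[
\frac Nt\Big(q\log(4q)-q+\frac14\Big)\int_0^mp_1(s)\,ds\le4N\delta^2\Big(\frac{K\rho}x+x^{-K}\Big)\le\frac{4(K+1)N\delta^2}{R(t)},
\]
where $q=1/4+\delta$ on the left. Choose $\delta=c\,r(t)$ with $c$ small and apply (\ref{two}). \hfill$\square$

\pf{Proof of Lemma \ref{interp}}
All constants in this proof are absolute. Let $n\ge1$ be an integer nearest to $t$ and $\varepsilon=|t-n|\le1/2$, so that $A(t)=\varepsilon e^{-\gamma t}$. We construct one polynomial $Q$ with bounded coefficients such that $Q(P)$ is close to $e^{t\Lambda}$ and $Q(\tilde P)$ is close to $e^{t\tilde\Lambda}$, where $\tilde P=e^{\tilde\Lambda}$.

Every eigenvalue $z=-a+ib$ of a three-state generator satisfies
\begin{equation}\label{sector}
|b|\le a/\sqrt3
\end{equation}
\citep{runnenburg}. Indeed, if $b\ne0$ and $q_1,q_2,q_3$ are the exit rates, then $2a=q_1+q_2+q_3$. The sum of the principal minors of order two is $a^2+b^2$, and it is at most $\sum_{i<j}q_iq_j\le4a^2/3$.

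\emph{Step 1: a substitute for $w^t$.} Let $w_1,\dots,w_6$ be the eigenvalues of $P$ and $\tilde P$, with multiplicities. Let $\Delta(w)$ be the distance from $w$ to $(-\infty,0]$, and put $c_0=e^{-10}$ and $\eta=c_0/(14t)$. Cutting each of the following two intervals into seven equal parts, we find $\sigma\in[1/4,1/2]$ and $\delta\in[c_0/t,2c_0/t]$ such that
\[
\big||w_k|-\sigma\big|\ge1/56,\qquad|\Delta(w_k)-\delta|\ge\eta\qquad(k=1,\dots,6).
\]
Using principal powers, define
\[
\phi(w)=w^t\ \text{ if }\Delta(w)>\delta,\qquad\phi(w)=w^n\ \text{ if }\Delta(w)<\delta .
\]

\emph{Step 2: the polynomial.} Suppose that a function is holomorphic and bounded by $b_0$ on the union of the open discs of radius $\eta_0\le1$ centred at the $w_k$. Cauchy's formula, on the boundary of the union of the discs of radius $\eta_0/2$, bounds its divided differences at these points by $Cb_0\eta_0^{-5}$. By Newton's formula, the coefficients of its Hermite interpolant of degree at most $5$ satisfy a bound of the same form.

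If $|w_k|>\sigma$, then (\ref{sector}) gives $|\arg w_k|\le(\log4)/\sqrt3<\pi/2$, so $\Delta(w_k)=|w_k|>1/4$. Near the six points we can therefore write $\phi=w^n\phi_1+\phi_2$, with
\[
\phi_1(w)=w^{t-n}\mathbf 1_{\{|w|>\sigma\}},\qquad\phi_2(w)=\phi(w)\mathbf 1_{\{|w|<\sigma\}} .
\]
The preceding bound applies to $\phi_1$ with $(\eta_0,b_0)=(1/56,2)$ and to $\phi_2$ with $(\eta_0,b_0)=(\eta,2^{1/2-t})$. Let $Q_1$ and $Q_2$ be the interpolants, and put $Q=w^nQ_1+Q_2$. The degree of $Q$ is at most $n+5$, and the absolute values of its coefficients sum to at most $C(1+t^52^{-t})\le C$. Since $Q(P)=\phi(P)$ and $Q(\tilde P)=\phi(\tilde P)$,
\begin{equation}\label{poly}
\|\mu\phi(P)-\tilde\mu\phi(\tilde P)\|_1\le C\max_{k=0,\dots,n+5}\|p(k)-\tilde p(k)\|_1 .
\end{equation}

\emph{Step 3: the error at an eigenvalue.} Put $\xi(z)=e^{tz}-\phi(e^z)$, and let $z=-a+ib$ be an eigenvalue of $\Lambda$. If $\Delta(e^z)<\delta$, then $\xi(z)=\int_n^tze^{sz}\,ds$. Otherwise $\xi(z)=e^{tz}(1-e^{-2\pi ik(t-n)})$, where $k$ is the integer with $|b-2\pi k|<\pi$, so that $\pi|k|\le|z|$. In both cases
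\begin{equation}\label{xi1}
|\xi(z)|\le2\varepsilon|z|\,e^{-(t-1/2)a}.
\end{equation}
If $a<\gamma-1/t$, then $|b|<\pi-1/(\sqrt3t)$ by (\ref{sector}). Thus $k=0$ and $\Delta(e^z)\ge e^{-\gamma}\sin(1/(\sqrt3t))>\delta$, so $\xi(z)=0$. If $a=\gamma-1/t+s$ with $s\ge0$, then $e^{-(t-1/2)a}\le Ce^{-\gamma t}e^{-s/2}$ and $|z|\le2a$. Hence, at every eigenvalue,
\begin{equation}\label{xi2}
(1+|z|)\,|\xi(z)|\le CA(t).
\end{equation}

\emph{Step 4: the error in norm.} Let $z_j=-a_j+ib_j$, $j=1,2$, be the non-zero eigenvalues of $\Lambda$. They are real or conjugate, so we may assume both $a_1\le a_2$ and $|z_1|\le|z_2|$. Let $\Pi$ be the matrix whose rows equal the stationary law, and let $\xi[z_1,z_2]$ be the divided difference. Since $\xi(0)=0$,
\[
e^{t\Lambda}-\phi(P)=\xi(\Lambda)=\big\{\xi(z_1)\Id+\xi[z_1,z_2](\Lambda-z_1\Id)\big\}(\Id-\Pi).
\]
In the maximum row sum norm, $\|\Lambda\|\le2|\mathrm{tr}\,\Lambda|\le4|z_2|$. Therefore
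\[
\|\xi(\Lambda)\|\le2|\xi(z_1)|+10\,|z_2|\,\big|\xi[z_1,z_2]\big| .
\]
We claim that this is at most $CA(t)$. If $|z_1-z_2|\ge1$, then $|z_2|/|z_1-z_2|\le1+|z_1|$, and the claim follows from (\ref{xi2}).

If $|z_1-z_2|<1$, then $|b_j|<1/2$ and $\Delta(e^{z_j})=e^{-a_j}$. When $e^{-a_2}>\delta$, the function $\xi$ vanishes near both points. Suppose then that $e^{-a_2}<\delta$, which forces $a_1>8>\gamma+1$. If also $e^{-a_1}<\delta$, differentiating $\int_n^tze^{sz}\,ds$ along the segment $[z_1,z_2]$ gives
\[
\big|\xi[z_1,z_2]\big|\le\varepsilon(1+2t|z_2|)\,e^{-(t-1/2)a_1}.
\]
If instead $e^{-a_1}>\delta$, then $|z_1-z_2|\ge e^{-a_1}-e^{-a_2}\ge2\eta$, and we use (\ref{xi1}). In either case
\[
|z_2|\,\big|\xi[z_1,z_2]\big|\le C\varepsilon t(1+a_1)^2e^{-(t-1/2)a_1}\le CA(t),
\]
where the last step uses $a_1>\gamma+1$. This proves the claim. The same argument applies to $\tilde\Lambda$, and (\ref{poly}) completes the proof. \hfill$\square$

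\pf{Proof of Proposition \ref{main}}
\emph{Upper bound.} Work on the event of Lemma \ref{estimation} with $L=54/\alpha$. By Lemma \ref{growth} iii), there is a constant $C_0$ such that on this event
\[
\|\hat\mu\hat P^k-p(k)\|_1\le C_0\,r(k)\qquad(k=0,1,2,\dots).
\]
Choose an initial law $\tilde\mu$ and an irreducible generator $\tilde\Lambda$ whose law $\tilde p$ satisfies the same inequalities, with an arbitrary choice if there is none. The choice is measurable, since $(\hat\mu,\hat P)$ takes finitely many values. On our event such a pair exists, and $\|\tilde p(k)-p(k)\|_1\le2C_0r(k)$ for all $k$.

For $t\ge1$, estimate the indexes from $\tilde p(t)$, $\hat F_1$ and $\hat F_2$. Since $r(k)\le Cr(t)$ for $k\le7t$, Lemma \ref{interp} gives $\|\tilde p(t)-p(t)\|_1\le C(r(t)+A(t))$. Lemma \ref{growth} i) gives $p_i(t)\le4p_i(\lfloor t\rfloor)$, so $\sum_{i\le2}p_i(t)\|\hat F_i-F_i\|_2\le Cr(t)$.

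For $t<1$, use the estimates for date $1$. Here $r(t)=r(1)$, and $p_j(t)\ge t^2p_j(1)$ implies $\|p(t)-p(1)\|_1\le2(1-t^2)\le CA(t)$.

In both cases, (\ref{dist}) shows that the estimated pair $(\HH,u)$ is within $C(r(t)+A(t))$ of the true pair at date $t$. Inequality (\ref{lip}) yields the bands. The event used does not depend on the date or on the index.

\emph{Lower bound.} Proposition \ref{waves} gives $\ell_\JJ(t)\ge c\,r(t)$ for all $t>0$. For the other term we use the classical aliasing of cyclic chains \citep[cf.][]{speakman,davies}. Let $\Lambda_\pm$ move from $i$ to $i\pm1$ modulo $3$ at rate $2\pi/\sqrt3$. Diagonalising these circulant matrices gives
\begin{equation}\label{cycle}
(e^{t\Lambda_\pm})_{i,i+k}=\tfrac13+\tfrac23e^{-\gamma t}\cos\big(\pi t\mp2\pi k/3\big).
\end{equation}
The two matrices agree at integer $t$, so $\mathrm{TV}=0$. Take $\mu=(1/6,2/3,1/6)$, the average of $e_2$ and the stationary law. The two economies have the same $p_2(t)\ge1/6\ge\beta$, and
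\[
|\HH_+(t)-\HH_-(t)|=\tfrac1{\sqrt3}\,e^{-\gamma t}|\sin\pi t| .
\]
For $t\ge1/2$ this is at least $A(t)$. For $t<1/2$, multiply both generators by an integer $l$ with $lt\in[1/4,1/2]$. The panels still have the same law, and the difference is at least $c\ge cA(t)$. Now apply (\ref{simple}) and (\ref{two}). \hfill$\square$

\pf{Proof of Proposition \ref{many}}
\emph{i) Below the threshold.} Fix $\varepsilon\in(0,1/4)$ so small that, with $x_\varepsilon=x/(1-\varepsilon)^4$, the number $\psi_\varepsilon=\varepsilon x+\psi(x_\varepsilon)$ satisfies $\kappa\psi_\varepsilon<1$. Write $a\succeq b$ if $a\ge e^{-o(K)}b$, uniformly over economies and classes. With $g_j$ as in the proof of Lemma \ref{estimation}, we show that
\begin{equation}\label{claim}
v_j(t)\ge K^{-2}\quad\Longrightarrow\quad o_j(m)\succeq g_j\,e^{-K\psi_\varepsilon}.
\end{equation}

By the Markov property at the first visit, the expected number of visits to $j$ in any $b$ consecutive integer dates is at most $\sum_{k<b}(P^k)_{jj}$, whatever the initial law. With $l=\lceil\varepsilon m\rceil$, it follows that $\sum_{k<l}(P^k)_{jj}\ge g_j/\lceil1/\varepsilon\rceil$. Hence
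\[
o_j(t+l)\ge v_j(t)\sum_{k<l}(P^k)_{jj}\succeq g_j .
\]
If the dates $0,\dots,l$ contribute at least half of $o_j(t+l)$, then (\ref{claim}) holds. Suppose that they do not, and put $f(s)=p_j(l+s)$. Lemma \ref{growth} i) gives
\[
e^{-K/l}f(k+1)\le f(s)\le e^{K/l}f(k)\qquad(k\le s\le k+1,\ k=0,1,\dots).
\]
Since $l\to\infty$, sums may be replaced by integrals:
\begin{equation}\label{three}
\int_0^tf\succeq g_j,\qquad o_j(m)\succeq\int_0^{m-l}f,\qquad g_j\succeq\sup_{b=0,1,\dots}\int_{bm}^{(b+1)m}f .
\end{equation}

Let $\Phi(w)=\int_0^\infty e^{-ws}f(s)\,ds$ and $\lambda=\varepsilon K/m$. By (\ref{three}), $\Phi(\lambda)\succeq g_je^{-\lambda t}$ and $g_j\succeq\Phi(\varepsilon\lambda)$. If $T$ has density $e^{-\lambda s}f(s)/\Phi(\lambda)$, Jensen's inequality gives
\[
e^{(1-\varepsilon)\lambda\E T}\le\frac{\Phi(\varepsilon\lambda)}{\Phi(\lambda)}\le e^{\lambda t+o(K)},\qquad\text{so that}\qquad\E T\le\frac{(x+o(1))\,m}{1-\varepsilon}.
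\]
Apply Lemma \ref{growth} ii) to the process with initial law $p(l)$ and to $\varphi(s)=(1-s/(m-l))_+$. For large $N$,
\[
\Prob(T\le m-l)\ge\E\varphi(T)\ge\varepsilon\,\Prob\big(\Gamma_K\E T/K\le(1-\varepsilon)(m-l)\big)\ge\varepsilon\,\Prob(\Gamma_K\le K/x_\varepsilon).
\]
By Stirling's formula,
\[
\Prob(\Gamma_K\le K/x_\varepsilon)\ge e^{-K/x_\varepsilon}\frac{(K/x_\varepsilon)^K}{K!}\succeq e^{-K\psi(x_\varepsilon)} .
\]
Since $\int_0^{m-l}f\ge\Phi(\lambda)\Prob(T\le m-l)$ and $\lambda t=(\varepsilon x+o(1))K$, we obtain (\ref{claim}).

For large $N$ we also have $o_j(t+m)\le(x+3)g_j$. Take $L=6K^2/\alpha$ in Lemma \ref{estimation}, and separate the classes according to whether $v_j(t)<K^{-2}$. Then, uniformly over economies,
\[
L/N+\mathcal E(t)\le K^{-1}+N^{-1}e^{K\psi_\varepsilon+o(K)}\longrightarrow0 .
\]
The constants in Lemma \ref{estimation}, in (\ref{dist}) and in the first two bounds of (\ref{lip}) are absolute, so $\ell_\JJ(t)\to0$.

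\emph{ii) Above the threshold.} Choose $y$ with $\max(1,x/2)<y<x$ and $\kappa\psi(y)>1$. Start all households in class $K$, and let them descend one class at a time at rate $K/(ym)$. Let the rate from $1$ to $K$ be $K/(ym)$ in the first economy and $1/(Kt)$ in the second. The panels can be coupled so that they agree unless some household reaches class $1$ by date $m$. By Chernoff's bound,
\[
\mathrm{TV}\le N\,\Prob\big(\mathrm{Poisson}(K/y)\ge K-1\big)\le Ny\,e^{-K\psi(y)}\longrightarrow0 .
\]

A Poisson variable with mean $Kt/(ym)$ lies in $[K,2K-3]$ with probability tending to one, because $1<x/y<2$. With probability tending to one, a household of the first economy has therefore returned to the non-poor classes by date $t$ and is still there. Thus $\Sen(t)\le\HH(t)\to0$. A household of the second economy has, with probability tending to one, reached class $1$ and stayed there. Thus $\HH(t)\ge\Sen(t)\ge p_1(t)\to1$. Inequality (\ref{two}) gives the result. \hfill$\square$

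\end{document}
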